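# Estimation of Mean Residual Life: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Wellner (2017) gave sufficient conditions for strong consistency and Gaussian approximation of the empirical mean residual life function, in weighted metrics on expanding intervals. Here the conclusion of their approximation theorem is characterized, for every continuous life distribution with finite variance and every weight of their form. It holds at the critical square-root weight, which their theorem excludes, exactly when the residual coefficient of variation is bounded. Beyond that weight it never holds. Necessary and sufficient conditions are also found, for arbitrary weights, for strong consistency and for Gaussian approximation on the whole half line. Confidence bands of equal precision follow.

**Contents.** 1. Introduction and summary. 2. Convergence on $\mathbb R^+$ and on expanding intervals. 3. Alternative conditions; the critical weights. 4. Examples. 5. Confidence bands for $e$. 6. Further problems.

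## 1. Introduction and summary

Let $X_1,X_2,\dots$ be independent copies of a positive random variable $X$ with continuous d.f. $F$ and finite mean. No density is assumed, and the endpoint $\tau=\sup\{x:F(x)<1\}$ may be finite. Functions of age are defined on $[0,\tau)$. Put $\overline F=1-F$ and
$$R(x)=\int_x^\tau\overline F(y)\,dy,\qquad e(x)=\frac{R(x)}{\overline F(x)},\qquad \sigma^2(x)=Var[X\mid X>x].$$
Let $N_n(x)=n\overline{\mathbb F}_n(x)$ count those of $X_1,\dots,X_n$ which exceed $x$, and let $X_{nn}$ be the largest observation. The mean residual life function $e$ is estimated by
$$\hat e_n(x)=\frac1{N_n(x)}\sum_{i\le n}(X_i-x)^+\quad(x<X_{nn}),\qquad \hat e_n(x)=0\quad(x\ge X_{nn}).$$
Write $\mathbb Z_n=n^{1/2}(\hat e_n-e)$. Call a sequence $a_n\in(0,1)$ *intermediate* if $a_n\to0$ and $na_n\to\infty$, and set $b_n=F^{-1}(1-a_n)$.

Suppose $Var(X)<\infty$, and let $q$ be continuous, positive and nonincreasing on $[0,1)$. Theorem 2.2 of Hall and Wellner (2017) says that, for suitable versions of $\mathbb Z_n$ and of a Gaussian process $\mathbb Z$,
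$$\sup_{x\le b_n}\frac{\overline F(x)\,|\mathbb Z_n(x)-\mathbb Z(x)|}{q(F(x))\,e(x)}\to_p0\quad\text{for every intermediate }\{a_n\},\tag{1.1}$$
provided that
$$\int_0^1q^{-2}(t)\,dt<\infty\quad\text{and}\quad M(q)\equiv\sup_x\frac{\int_x^\tau q(F(y))\,dy}{q(F(x))\,e(x)}<\infty.\tag{1.2}$$
Our main result, Theorem 2.2 below, shows that versions satisfying (1.1) exist **if and only if**
$$\inf_{t<1}\frac{q(t)}{(1-t)^{1/2}}>0\quad\text{and}\quad\frac{\overline F(y)\,\sigma^2(y)}{q^2(F(x))\,e^2(x)}\to0\ \text{ as }\ \frac{\overline F(y)}{\overline F(x)}\to0.$$
No integral test appears, and the weighted limiting process may have unbounded paths.

Section 2 also treats the whole half line, for weights which need be neither monotone nor continuous. Theorem 2.1 gives a necessary and sufficient condition for strong consistency there, and Theorem 2.3 gives one for Gaussian approximation.

In Section 3 we deduce that (1.1) holds with $q(t)=(1-t)^{1/2}$ exactly when $\sigma(x)/e(x)$ is bounded. We also show that under Hall and Wellner's own hypotheses no truncation is needed. Section 4 contains examples, and Section 5 gives bands whose width is proportional to the pointwise standard error.

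We end with the earlier work. Yang (1978) treated compact intervals. Csörgő, Csörgő and Horváth (1986) studied the process further, and no novelty is claimed here for the metric $\sup\overline F|\cdot|$. The closest work is that of Csörgő and Zitikis (1996). They obtained consistency and approximation on the whole half line for classes of weights, and proved optimality results for those classes. Theorems 2.1 and 2.3 decide these questions for each individual distribution and weight. Theorem 2.2 reaches weights for which, by Theorem 2.3, approximation on the whole half line is false.

Ghosh and Resnick (2010) and Das and Ghosh (2013, 2016) study $\hat e_n$ at extreme ages when $F$ is in a max-domain of attraction, which we do not assume. For linear empirical processes indexed by VC classes, Alexander (1987) has an abstract criterion for convergence to a tight limit. Our principal tool is the weighted approximation of Csörgő, Csörgő, Horváth and Mason (1986), cited below as CCHM.

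## 2. Convergence on $\mathbb R^+$ and on expanding intervals

Write $\|f\|_a^b$ for the supremum of $|f|$ on $[a,b]$, and $\|f\|$ for that on $[0,\tau)$. A *weight* is any function $w:[0,\tau)\to[0,\infty)$ which is bounded on compact sets and not identically zero. Its running supremum is
$$u(x)=\sup_{y\le x}w(y).$$
We measure an error $f$ by $\|w\overline Ff\|$, so (1.1) corresponds to $w=1/\{q(F)e\}$. The letter $C$ denotes constants which may change from line to line.

Measurability of $w$ is not needed. Each set $\{w>r\}$, $r$ rational, has a countable subset which is dense in it from the right. Weighted suprema of right-continuous processes are therefore countable suprema.

For $\epsilon>0$, and with $\sup\emptyset=0$, define the nondecreasing function
$$\Phi_\epsilon(y)=\sup\{w(x)(y-x):\ x<y,\ \ w(x)\overline F(x)(y-x)>\epsilon\}.$$

**Condition 1.** $w(x)R(x)\to0$ as $x\uparrow\tau$, and $E\Phi_\epsilon(X)<\infty$ for every $\epsilon>0$.

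**Theorem 2.1** (Strong consistency). *$\|w\overline F(\hat e_n-e)\|\to_{a.s.}0$ if and only if Condition 1 holds.*

The weighted Glivenko–Cantelli theorems of Lai (1974) and Wellner (1977) suggest the envelope condition $E\Phi_0(X)<\infty$. Example 4.1 shows that this asks far too much.

*Proof. Sufficiency.* By the strong law and monotonicity, $\overline{\mathbb F}_n\to\overline F$ and $n^{-1}\sum_{i\le n}(X_i-\cdot)^+\to R$ uniformly, a.s. Hence $\|\hat e_n-e\|_0^t\to_{a.s.}0$ for each $t<\tau$. Since $w\overline Fe=wR\to0$, it remains to bound $w\overline F\hat e_n$ near $\tau$.

Fix $\epsilon$ and write $\Phi=\Phi_\epsilon$. For $m=2^j$, $j\ge1$, let $E_m$ be the event that, for some $i\le2m$ and some $x$,
$$\overline F(x)\Phi(X_i)>\epsilon\quad\text{and}\quad N_m(x)<m\overline F(x)/8.$$
Condition on $X_i$ and put $a=\epsilon/\Phi(X_i)$. Such an $x$ satisfies $2^la\le\overline F(x)<2^{l+1}a$ for some $l\ge0$. Then fewer than $m2^la/4$ of the $X_k$ with $k\le m$, $k\ne i$, have $\overline F(X_k)<2^la$. This count is binomial with mean at least $m2^la/2$, so Chernoff's bound gives probability at most $\exp(-m2^la/16)$. Therefore
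$$\sum_jP(E_{2^j})\le E\sum_{j\ge1,\,l\ge0}2^{j+1}\exp\Big(-\frac{2^{j+l}\epsilon}{16\Phi(X)}\Big)\le\frac{128}{\epsilon}E\Phi(X)<\infty.$$

Suppose $E_m$ fails, $m\le n<2m$, and $t\le x<X_{nn}$. If $w(x)\overline F(x)(X_i-x)\le\epsilon$ for all $i\le n$, then $w(x)\overline F(x)\hat e_n(x)\le\epsilon$. Otherwise $\overline F(x)\Phi(X_i)>\epsilon$ for some $i\le n$, and so $N_n(x)\ge n\overline F(x)/16$. We always have $w(x)\overline F(x)(y-x)\le\epsilon+\overline F(x)\Phi(y)$, so in both cases
$$w(x)\overline F(x)\hat e_n(x)\le\epsilon+\frac{16}n\sum_{i\le n}\Phi(X_i)1\{X_i>t\}.$$
Let $n\to\infty$, then $t\uparrow\tau$, and then $\epsilon\downarrow0$.

*Necessity.* Let $\rho_n$ be the sum of the weighted errors at sample sizes $n$ and $n-1$, so that $\rho_n\to_{a.s.}0$. On $[X_{nn},\tau)$ we have $wR\le\rho_n$, and hence $wR\to0$.

Fix $\epsilon$, and choose $t$ with $wR\le\epsilon/2$ on $[t,\tau)$. For $x<X_n$,
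$$X_n-x-e(x)=N_n(x)(\hat e_n-e)(x)-N_{n-1}(x)(\hat e_{n-1}-e)(x).$$
So if $x\ge t$ is admitted in the supremum defining $\Phi_\epsilon(X_n)$, then
$$\epsilon<w(x)\overline F(x)(X_n-x)\le2\rho_nN_n(x).$$
Once $2\rho_n\le\epsilon$, this forces $N_n(x)\ge2$, and thus $N_n(x)\le2N_{n-1}(x)$. On the event $A_n=\{N_{n-1}\le2n\overline F\text{ on }[0,\tau)\}$ it follows that $w(x)(X_n-x)\le8\rho_nn$. Ages $x<t$ contribute at most $u(t)X_n$, which is $o(n)$ a.s. With $B_n=\{\Phi_\epsilon(X_n)>n\}$, we conclude that $P(A_n\cap B_n\text{ i.o.})=0$.

Daniels (1945) proved that $P(\|\overline{\mathbb F}_n/\overline F\|>z)=1/z$ for $z\ge1$, so $P(A_n)\ge1/2$. Also $A_n$ is independent of $(B_n,B_{n+1},\dots)$. The standard decomposition by the last $B_n$ to occur gives
$$P\Big(\bigcup_{n=k}^l(A_n\cap B_n)\Big)\ge\frac12P\Big(\bigcup_{n=k}^lB_n\Big).$$
Thus $P(B_n\text{ i.o.})=0$. The $B_n$ are independent, so $\sum P(B_n)<\infty$, which means $E\Phi_\epsilon(X)<\infty$. ∎

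For the rest of this section, and whenever $\mathbb Z$ appears, assume $Var(X)<\infty$. Put
$$v(x)=\overline F(x)\sigma^2(x),\qquad V(x)=E\{(X-x)^+\}^2=v(x)+e^2(x)\overline F(x).$$
Since $dV=-2R\,dx$ and $v=V-R^2/\overline F$, we have the familiar identity
$$-dv=e^2\,dF=R^2\,d(1/\overline F).\tag{2.1}$$
Both $v$ and $V$ are continuous and positive, and both decrease to $0$. As $R$ decreases, (2.1) gives for $x\le y$
$$e^2(y)\overline F(y)\Big\{1-\frac{\overline F(y)}{\overline F(x)}\Big\}\le v(x)-v(y)\le e^2(x)\overline F(x)\Big\{\frac{\overline F(x)}{\overline F(y)}-1\Big\}.\tag{2.2}$$

We use two published results on empirical processes. First, CCHM (Section 2) construct uniform empirical processes $\mathbb U_n$ and Brownian bridges $\mathbb U^{(n)}$ such that, for $0\le\nu<1/4$,
$$\sup_{1/n\le t\le1-1/n}\frac{|\mathbb U_n(t)-\mathbb U^{(n)}(t)|}{\{t(1-t)\}^{1/2-\nu}}=O_p(n^{-\nu}).$$
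By drawing the $n$th sample from its conditional law given the bridge, we may use one bridge $\mathbb U$ for all $n$. Both processes are $O_p(n^{-1/2})$ on the two omitted intervals. Fixing $\nu=1/5$, we get
$$D_n\equiv\sup_{0\le t\le1}\frac{n^\nu|\mathbb U_n(t)-\mathbb U(t)|}{\max(1-t,\,1/n)^{1/2-\nu}}=O_p(1).\tag{2.3}$$
Second, by Mason (1983),
$$\|(n\overline F)^\kappa(\overline{\mathbb F}_n/\overline F-1)\|=O_p(1)\qquad\text{for }0\le\kappa<1/2.\tag{2.4}$$

Obtain the sample by applying $F^{-1}$ to these uniform variables, and define
$$Lf(x)=e(x)f(F(x))-\int_x^\tau f(F(y))\,dy.$$
Then
$$\mathbb Z_n'(x)\equiv\overline{\mathbb F}_n(x)\mathbb Z_n(x)=L\mathbb U_n(x)=n^{-1/2}\sum_{i\le n}(X_i-x-e(x))1\{X_i>x\}.$$
Set $\mathbb Z'=L\mathbb U$, the integral being a mean-square limit at $\tau$, and set $\mathbb Z=\mathbb Z'/\overline F$. Both $\mathbb Z_n'$ and $\mathbb Z'$ have mean zero and covariance $v(x\vee y)$ (Hall and Wellner, 2017, (2.5)). Thus $\mathbb Z'=\mathbb B(v)$ for a Brownian motion $\mathbb B$.

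We call this the *special construction*. A *construction* in general is any joint law, for each $n$, of the sample and a continuous process distributed as $\mathbb Z$.

Put $\Delta_n=\mathbb Z_n'-\mathbb Z'$. On $[0,X_{nn})$,
$$\overline F(\mathbb Z_n-\mathbb Z)=\frac{\overline F}{\overline{\mathbb F}_n}\Delta_n+\Big(\frac{\overline F}{\overline{\mathbb F}_n}-1\Big)\mathbb Z'.\tag{2.5}$$
If $x\le y$ and $\overline F(y)\ge\overline F(x)/2$, then $R(x)\ge R(y)+(y-x)\overline F(y)$ yields $e(y)+y-x\le2e(x)$. For such $x$ and $y$, therefore,
$$|Lf(x)-Lf(y)|\le3e(x)\,\|f\|_{F(x)}^1.\tag{2.6}$$
This local bound holds for every $F$. We use it in place of $M(q)<\infty$ up to a second cutoff $c_n$, and use only variances beyond $c_n$. Let
$$\eta=ue\overline F^{1/2},\qquad\bar\eta(c)=\sup_{y\le c}\eta(y)\{\overline F(c)/\overline F(y)\}^{\nu/2}.$$

**Proposition 2.1.** *Let $x_n\le c_n<\tau$ be constants with $\liminf n\overline F(c_n)>0$. In the special construction,*
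$$\|u\Delta_n\|_0^{x_n}=O_p\Big(\bar\eta(c_n)\{n\overline F(c_n)\}^{-\nu}+u(x_n)v^{1/2}(c_n)\Big).$$

*Proof.* Given $x\le x_n$, put $y_0=x$ and $y_j=F^{-1}(1-2^{-j}\overline F(x))$ for $j\ge1$. Let $J$ be the last index with $y_J\le c_n$. By (2.3), for $y\le c_n$,
$$\|\mathbb U_n-\mathbb U\|_{F(y)}^1\le CD_n\overline F^{1/2}(y)\{n\overline F(y)\}^{-\nu}.$$
Apply (2.6) between consecutive points of $y_0,\dots,y_J,c_n$, and use $u(x)\le u(y_j)$. This gives
$$u(x)|\Delta_n(x)-\Delta_n(c_n)|\le CD_n\sum_{j\le J}\frac{\eta(y_j)}{\{n\overline F(y_j)\}^\nu}\le\frac{CD_n\,\bar\eta(c_n)}{\{n\overline F(c_n)\}^\nu}\sum_{j\le J}2^{-(J-j)\nu/2}.$$
Finally, $u(x)\le u(x_n)$ and $E\Delta_n^2(c_n)\le4v(c_n)$. ∎

We now study the statement
$$\|w\overline F(\mathbb Z_n-\mathbb Z)\|_0^{b_n}\to_p0,\tag{2.7}$$
first for a single sequence $\{a_n\}$.

**Proposition 2.2.** *Let $\{a_n\}$ be intermediate.*

*(a) Suppose (2.7) holds in some construction. If $x_n\le b_n$ and $n\overline F(y_n)=O(1)$ along a subsequence, then along that subsequence*
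$$\min\{1,w^2(x_n)v(x_n)\}\,\frac{v(y_n)}{v(x_n)}\to0.$$

*(b) Suppose $\|w^2V\|<\infty$. Then (2.7) holds in some construction if and only if*
$$u^2(b_n)\,v(F^{-1}(1-K/n))\to0\quad\text{for every }K>0.\tag{2.8}$$
*In that case it holds in the special construction.*

*Proof.* (a) Eventually $y_n>x_n$, so we may suppose that $w^2(x_n)v(x_n)$ is bounded away from $0$. Then (2.7) and (2.4) give $\mathbb Z_n'(x_n)/v^{1/2}(x_n)\to_dN(0,1)$. This variable is $n^{-1/2}$ times a sum of $n$ independent copies of
$$\zeta_n=(X-x_n-e(x_n))1\{X>x_n\}/v^{1/2}(x_n),$$
which has mean $0$ and variance $1$. By Feller's converse to the Lindeberg theorem, $E[\zeta_n^2;\zeta_n^2>\epsilon n]\to0$ for every $\epsilon>0$. The claim follows from
$$v(y_n)/v(x_n)\le E[\zeta_n^2;X>y_n]\le\epsilon n\overline F(y_n)+o(1).$$

(b) For necessity, apply (a) with $x_n\le b_n$ chosen so that $w(x_n)\ge u(b_n)/2$.

For sufficiency, note that $\|u^2V\|=\|w^2V\|$ because $V$ decreases. Hence $\eta$ and $u^2v$ are bounded. Choose $K_n\to\infty$, $K_n\le na_n$, so slowly that (2.8) holds with $K_n$ in place of $K$. Proposition 2.1 with $c_n=F^{-1}(1-K_n/n)$ gives $\|u\Delta_n\|_0^{b_n}\to_p0$. By (2.4) and (2.5), it remains to show that
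$$\|(n\overline F)^{-\nu}u\mathbb Z'\|_0^{b_n}\to_p0.\tag{2.9}$$

For $j\ge0$ with $2^ja_n<1$, let $z_j=F^{-1}(1-2^ja_n)$ and $I_j=\{x\le z_j:\overline F(x)\le2\overline F(z_j)\}$. These sets cover $[0,b_n]$. On $I_j$, (2.6) gives
$$u(x)|\mathbb Z'(x)|\le u(z_j)|\mathbb Z'(z_j)|+3\|\eta\|\,\overline F^{-1/2}(z_j)\,\|\mathbb U\|_{F(x)}^1.$$
Since $E\|\mathbb U\|_{1-s}^1\le Cs^{1/2}$, we get $E\sup_{I_j}u|\mathbb Z'|\le C$. The left side of (2.9) thus has expectation at most $C\sum_j(2^jna_n)^{-\nu}\to0$. ∎

**Condition 2a.**

(i) $\|we\overline F^{1/2}\|<\infty$;

(ii) $\sup\{w^2(x)v(y):\overline F(y)\le\delta\overline F(x)\}\to0$ as $\delta\downarrow0$.

Call $w$ *regular* if it is continuous and $we\overline F^{\,s}$ is monotone for some real $s$. Every weight $1/\{q(F)e\}$ in (1.1) is regular, with $s=0$. So is every power of $\overline F$, since $e\overline F$ decreases. The weight $v^{-1/2}$ is also of interest, because it standardizes $\mathbb Z$ to unit variance.

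**Theorem 2.2** (Process approximation). *Under Condition 2a, the special construction satisfies (2.7) for every intermediate $\{a_n\}$.*

*Conversely, let $w$ be a regular weight, or $v^{-1/2}$, or any weight satisfying (i). If for every intermediate $\{a_n\}$ some construction satisfies (2.7), then Condition 2a holds.*

*Proof.* Assume Condition 2a. Choose $K>1$ such that $w^2(x)v(y)\le1$ whenever $\overline F(y)=\overline F(x)/K$. By (2.2),
$$\|w^2V\|\le1+K\|w^2e^2\overline F\|<\infty.\tag{2.10}$$
Part (ii) implies (2.8), so Proposition 2.2(b) applies.

For the converse we choose $n$ and $a_n$ along sequences whose index is suppressed. Thinning so that $n$ strictly increases, and putting $a_n=(n+1)^{-1/2}$ for the other $n$, yields an intermediate sequence in each case.

*Step 1: (i) implies (ii).* Let $\overline F(y)/\overline F(x)\to0$. Take $n=\lceil1/\overline F(y)\rceil$ and $a_n=\min\{\overline F(x)/2,n^{-1/2}\}$. Proposition 2.2(a) gives
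$$\min\{1,w^2(x)v(x)\}\,v(y)/v(x)\to0.\tag{2.11}$$
It is thus enough to show that $w^2v$ is bounded. If $K\equiv w(x)v^{1/2}(x)\to\infty$, choose $y$ with $\overline F(y)=\overline F(x)/K$. Then (2.2) gives
$$1-v(y)/v(x)\le\|w^2e^2\overline F\|/K\to0,$$
contrary to (2.11).

*Step 2: (i) holds for regular $w$.* Suppose not. By regularity there are intervals $[x,y]$ with
$$p\equiv\overline F(y)=\overline F(x)/2\to0,\qquad\theta\equiv\inf_{[x,y]}we\overline F^{1/2}\to\infty.$$
To find them, take a point where $we\overline F^{1/2}$ is large as the left endpoint if $we\overline F^{\,s}$ increases, and as the right endpoint if it decreases.

Let $n=\lfloor\theta^2/p\rfloor$ and $a_n=p/2$. By (2.6) and (2.7) respectively,
$$\|(\mathbb Z'-\mathbb Z'(y))/e\|_x^y=O_p(p^{1/2}),\qquad\|(\overline F\mathbb Z_n-\mathbb Z')/e\|_x^y=o_p(p^{1/2}).$$
The first bound concerns only the law of $\mathbb Z'$, so it holds in any construction. On the event $\{\mathbb Z'(y)\ge0\}$ we therefore have, uniformly on $[x,y]$,
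$$\frac{\hat e_n}e-1=\frac{\overline F\mathbb Z_n}{n^{1/2}e\overline F}\ge-O_p((np)^{-1/2}).$$
So with probability at least $1/2-o(1)$, all of the following hold: $\hat e_n\ge e/2$ on $[x,y]$, $N_n(x)\le4np$, and $(x,y)$ contains an observation $z$.

The jump of $\hat e_n$ at $z$ is $\hat e_n(z)/(N_n(z)+1)$. The jump of $w\overline F\mathbb Z_n$ there is then at least
$$\frac{n^{1/2}w(z)\overline F(z)e(z)}{8np}\ge\frac{\theta}{8(np)^{1/2}}\ge\frac18.$$
Since $w\mathbb Z'$ is continuous, this contradicts (2.7).

*Step 3: (i) holds for $w=v^{-1/2}$.* Suppose $\theta\equiv e(y)/\sigma(y)\to\infty$, so that $y\to\tau$. Choose $x<y$ with $v(x)=2v(y)$, and put $p=F(y)-F(x)$. By (2.2), $p\le\theta^{-2}\overline F(x)$. Take $n=\lceil\theta/\overline F(y)\rceil$ and $a_n=\overline F(y)/2$. Then $np\to0$.

The difference $\mathbb Z_n'(x)-\mathbb Z_n'(y)$ is $n^{-1/2}$ times a sum of $n$ copies of a variable $\zeta$ with mean $0$ and variance $v(y)$. Because $x+e(x)\le y+e(y)$, we have $\zeta\ge0$ unless $x<X\le y$. Hence $E|\zeta|=2E\zeta^-\le2\{p\,v(y)\}^{1/2}$, and
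$$\{\mathbb Z_n'(x)-\mathbb Z_n'(y)\}/v^{1/2}(y)\to_p0.$$
But (2.7) and (2.4) make this ratio asymptotically $N(0,1)$, a contradiction. ∎

An integral test enters when the truncation is removed.

**Condition 2b.**

(i) $w(x)e(x)\overline F^{1/2}(x)\to0$ as $x\uparrow\tau$;

(ii) $\displaystyle\int_0^\tau\exp\Big(-\frac{\epsilon}{u^2v}\Big)\frac{e^2}{v}\,dF<\infty$ for every $\epsilon>0$.

**Proposition 2.3.** *The following are equivalent: Condition 2b(ii); $u\mathbb Z'\to0$ a.s. at $\tau$; $w\mathbb Z'\to0$ a.s. at $\tau$.*

*Proof.* We use the Chibisov–O'Reilly test in the form given by CCHM (Section 3). If $g$ is positive and nondecreasing near $0$, then $\mathbb B(s)/g(s)\to0$ a.s. as $s\downarrow0$ if and only if
$$\int_{0+}s^{-1}\exp(-\epsilon g^2(s)/s)\,ds<\infty\quad\text{for all }\epsilon>0.$$
Take $1/g(s)=\max\{u(x):v(x)=s\}$ and substitute $s=v(x)$, using (2.1). This proves the first equivalence.

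It remains to pass from $w$ to $u$, and we may assume that $u$ is unbounded. Let $t_k=\inf\{x:w(x)>2^k\}$, so that $t_k\uparrow\tau$. By continuity of $\mathbb Z'$,
$$2^k|\mathbb Z'(t_k)|\le\sup_{x\ge t_k}w(x)|\mathbb Z'(x)|\to_{a.s.}0.$$
Thus the independent variables $2^k\{\mathbb Z'(t_{k+1})-\mathbb Z'(t_k)\}$ tend to $0$ a.s. The two Borel–Cantelli lemmas and Lévy's inequality now give $2^k\|\mathbb Z'-\mathbb Z'(t_k)\|_{t_k}^{t_{k+1}}\to_{a.s.}0$. Since $u\le2^{k+1}$ on $[t_k,t_{k+1})$, the result follows. ∎

**Theorem 2.3** (The whole half line). *Some construction satisfies $\|w\overline F(\mathbb Z_n-\mathbb Z)\|\to_p0$ if and only if Condition 2b holds. In that case the special construction does.*

*Proof. Sufficiency.* By Proposition 2.3, $u\mathbb Z'\to0$ a.s., and so $u^2v\to0$. With (i) this gives $w^2V\to0$. Since $V\downarrow0$, also $u^2V\to0$. Hence $\eta$ and $\bar\eta$ tend to $0$ at $\tau$.

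Apply Proposition 2.1 with $x_n=c_n=F^{-1}(1-\delta/n)$. As $P(X_{nn}>c_n)\le\delta$ and $\delta$ is arbitrary, $\|u\Delta_n\|_0^{X_{nn}}\to_p0$.

By (2.4), $\overline F/\overline{\mathbb F}_n\to_p1$ uniformly on compact sets. This ratio is also uniformly $O_p(1)$ on $[0,X_{nn})$: use (2.4) where $n\overline F$ is large, and $\overline{\mathbb F}_n\ge1/n$ elsewhere. So both terms of (2.5), multiplied by $w$, are uniformly $o_p(1)$ on $[0,X_{nn})$. Finally, uniformly on $[X_{nn},\tau)$,
$$w\overline F|\mathbb Z_n-\mathbb Z|\le\eta\,\{n\overline F(X_{nn})\}^{1/2}+w|\mathbb Z'|=o_p(1).$$

*Necessity.* Write $|f|_\tau=\limsup_{x\uparrow\tau}|f(x)|$. Since $\overline F\mathbb Z_n=-n^{1/2}R$ beyond $X_{nn}$, we have
$$|w(n^{1/2}R+\mathbb Z')|_\tau\to_p0.$$
This statement involves only the law of $\mathbb Z'$, so we may use one version for all $n$. Comparing $n$ with $4n$ gives $|wR|_\tau=0$, and hence $|w\mathbb Z'|_\tau=0$ a.s. Proposition 2.3 gives (ii).

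Now let $x\uparrow\tau$ and $n=\lceil1/\overline F(x)\rceil$. The event $\{X_{nn}\le x\}$ has probability tending to $\exp(-1)$, and on it
$$w(x)e(x)\overline F^{1/2}(x)\le w(x)\overline F(x)|\mathbb Z_n(x)|=o_p(1).$$
This gives (i). ∎

## 3. Alternative conditions; the critical weights

We first recover the two convergence theorems of Hall and Wellner (2017), with the truncation removed. Their hypotheses are covered by the following three cases.

**Proposition 3.1.**

*(a) The weight $w\equiv1$ always satisfies Condition 1. It satisfies Condition 2b when $Var(X)<\infty$.*

*(b) If $h$ is positive and nonincreasing on $[0,1)$, with $\int_0^1dt/h(t)<\infty$ and $M(h)<\infty$, then $w=1/\{h(F)e\}$ satisfies Condition 1.*

*(c) If $Var(X)<\infty$ and (1.2) holds, then $w=1/\{q(F)e\}$ satisfies Condition 2b.*

*Proof.* (a) Here $\Phi_\epsilon(y)\le y$ and $R\to0$. With finite variance, $e^2\overline F\le V\to0$ and $\mathbb B(v)\to0$.

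(b) We have $wR=\overline F/h(F)\le\int_F^1dt/h(t)\to0$. Also $(y-x)h(F(y))\le M(h)h(F(x))e(x)$ for $x<y$. So $\Phi_\epsilon(X)\le M(h)/h(F(X))$, which is integrable.

(c) In the same way, $w^2e^2\overline F=\overline F/q^2(F)\to0$. Moreover,
$$w(x)|\mathbb Z'(x)|\le(1+M(q))\sup_{F(x)\le t<1}|\mathbb U(t)|/q(t).$$
The right side tends to $0$ a.s., since integrability of $q^{-2}$ implies the Chibisov–O'Reilly test. Now apply Proposition 2.3. ∎

At the smallest order of $q$ which Theorem 2.2 allows, Condition 2a reduces to a bound on the residual coefficient of variation. As in Gehring's (1973) lemma, a bound of the second moment by the square of the first improves itself to a power decay.

**Corollary 3.1.** *There are versions satisfying (1.1) with $q(t)=(1-t)^{1/2}$ if and only if $\|\sigma/e\|<\infty$. If $\liminf_{t\uparrow1}q(t)/(1-t)^{1/2}=0$, there are no such versions for any $F$.*

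*Proof.* For $w=1/(e\overline F^{1/2})$, part (i) of Condition 2a is automatic, and $w^2v=\sigma^2/e^2$. Necessity follows from Theorem 2.2 and (2.10). For sufficiency, rewrite (2.1) as
$$d\log v=(e/\sigma)^2\,d\log\overline F.\tag{3.1}$$
If $\sigma^2\le Ke^2$, this gives $w^2(x)v(y)\le K\{\overline F(y)/\overline F(x)\}^{1/K}$ for $x\le y$, and (ii) follows. The last assertion is the necessity of (i). ∎

The standardized process has a similar criterion.

**Condition 3.** $\|e/\sigma\|<\infty$, and there are $C<\infty$ and $\gamma\in(0,1)$ such that $v(y)/v(x)\le C\{\overline F(y)/\overline F(x)\}^\gamma$ for all $x\le y$.

**Corollary 3.2.** *There are versions with*
$$\sup_{x\le b_n}\frac{|\mathbb Z_n(x)-\mathbb Z(x)|}{Var^{1/2}[\mathbb Z(x)]}\to_p0\quad\text{for every intermediate }\{a_n\}$$
*if and only if Condition 3 holds.*

*Proof.* Take $w=v^{-1/2}$ in Theorem 2.2. Condition 3 plainly implies Condition 2a. Conversely, (i) says that $\|e/\sigma\|<\infty$, and (ii) gives $K>2$ such that $v(y)\le v(x)/2$ whenever $\overline F(y)\le\overline F(x)/K$. Iteration gives the power bound, with $\gamma=\log2/\log K$. ∎

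By (2.1), $\sigma\le e$ whenever $e$ is nonincreasing. So Corollary 3.1 covers every continuous distribution with decreasing mean residual life.

By (3.1), both corollaries apply when $\sigma/e$ is bounded away from $0$ and $\infty$. This is the case under Hall and Wellner's Condition 4a, by their Proposition 3.1. It is also the case for $\overline F(x)=\exp(-x-\frac12\sin x)$, which has periodic $e$ and $\sigma$ and lies in no max-domain of attraction.

Neither of the two critical weights satisfies Condition 2b, for any $F$. The first has $we\overline F^{1/2}\equiv1$, and the second has $w^2v\equiv1$.

## 4. Examples

Write $\ell(x)=\log(3+x)$.

**Example 4.1** (Exponential). Let $\overline F(x)=\exp(-x)$, so that $e\equiv1$ and $v=\overline F$. For $a>0$,
$$\|\ell^{-a}(\hat e_n-e)\|\to_{a.s.}0\quad\text{if and only if}\quad a>1.$$
Indeed, $\Phi_\epsilon(y)\exp(-y)$ is the supremum of $\ell^{-a}(x)\,z\exp(-z)$ over $z=y-x>\epsilon\ell^a(x)$. For large $y$ it lies between $2\epsilon\exp(-2\epsilon\ell^a(y))$ and $\exp(-\epsilon\ell^a(y/2)/2)$. Hall and Wellner's condition and the envelope condition would each require $\int\ell^{-a}dx<\infty$, which never holds.

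Next take $w(x)=\exp(x/2)\ell^{-a}(x)$ with $a$ real, a regular weight. Approximation on $[0,b_n]$ for all intermediate sequences is possible exactly when $a\ge0$. Approximation on $\mathbb R^+$ is possible exactly when $a>1/2$, since the integrand in Condition 2b(ii) is eventually $\exp(-\epsilon\ell^{2a}(x))\,dx$. No value of $a$ satisfies (1.2). At $a=0$, $w\mathbb Z'$ is a stationary Ornstein–Uhlenbeck process and has unbounded paths.

**Example 4.2** (Pareto). Let $\overline F(x)=(1+x)^{-p}$ with $p>1$, so that $e(x)=(1+x)/(p-1)$. For $a>0$,
$$\|\ell^{-a}(\hat e_n/e-1)\|\to_{a.s.}0\quad\text{if and only if}\quad a>1/p.$$
Here the ages admitted in $\Phi_\epsilon(y)$ form an initial interval of length of order $y\ell^{-a}(y)$. Hence $\Phi_\epsilon(y)$ is of exact order $y^p\ell^{-ap}(y)$. Hall and Wellner's condition requires $a>1$. For $p>2$ the ratio $\sigma/e$ is constant, and both corollaries of Section 3 apply.

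**Example 4.3** (Barely finite variance). Let $\overline F(x)=(x\log x)^{-2}$ for large $x$. Then $\int\overline F^{1/2}dx=\infty$, so no $q$ satisfies (1.2). We have
$$e^2\overline F\sim(\log x)^{-2},\qquad v\sim V\sim4/\log(1/\overline F).$$
By Proposition 2.2(b), the standardized process can be approximated on $[0,b_n]$ if and only if $\log(1/a_n)=o(\log n)$. In particular, approximation fails for $a_n=n^{-1/2}$.

**Example 4.4** (Gaps). Spread mass $p_j\propto\exp(-j^2)$ uniformly over $[j,j+\exp(-j)]$, $j\ge1$. Let $w=p_j^{-1/2}$ on $[j-\frac12,j+\frac12)$, and $w=0$ on $[0,\frac12)$. Then $v(j-\frac12)=O(p_j\exp(-2j))$, so $w\mathbb Z'\to0$ a.s. by Doob's inequality. But $w^2e^2\overline F\ge1/4$ at $j-\frac12$. Thus part (i) of Condition 2b does not follow from part (ii).

## 5. Confidence bands for $e$

Eicker (1979) and Jaeschke (1979) found extreme value limits for the standardized empirical process. Proposition 2.1 allows the same approach here.

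Let $S_n^2(x)$ be the variance, with divisor $N_n(x)$, of the observations exceeding $x$, and put $\hat v_n=\overline{\mathbb F}_nS_n^2$. Choose integers $m=m_n\ge\log n$ with $m/n\to0$, and let $\hat b_n$ be the $(n-m)$th order statistic. Set
$$\hat T_n=\log\frac{\hat v_n(0)}{\hat v_n(\hat b_n)},\qquad\alpha(T)=(2\log T)^{1/2},\qquad\beta(T)=2\log T+\tfrac12\log\log T-\tfrac12\log4\pi.$$

**Theorem 5.1.** *Assume Condition 3. For real $z$, let $\lambda_n=(\beta(\hat T_n)+z)/\alpha(\hat T_n)$. Then*
$$P\Big(|\hat e_n(x)-e(x)|\le\lambda_n\frac{S_n(x)}{N_n^{1/2}(x)}\ \text{ for all }x\le\hat b_n\Big)\to\exp\{-2\exp(-z)\}.$$

*Proof.* The event says that $|\mathbb Z_n'|/\hat v_n^{1/2}\le\lambda_n$ on $[0,\hat b_n]$. Put $b^-=F^{-1}(1-2m/n)$ and $b^+=F^{-1}(1-m/(2n))$. Then $P(b^-\le\hat b_n\le b^+)\to1$.

Let $\kappa=\min(1/10,\gamma/4)$. Proposition 2.1, with $w=v^{-1/2}$ and $n\overline F(c_n)=m^{1/2}/2$, gives
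$$\|\Delta_n/v^{1/2}\|_0^{b^+}=O_p(m^{-\kappa}).\tag{5.1}$$

We next compare $\hat v_n$ with $v$. For the points $y_j$ in the proof of Proposition 2.1, Condition 3 gives
$$y_{j+1}-y_j\le2e(y_j)\le C\sigma(x)2^{j/r},\qquad r=2/(1-\gamma).$$
Hence $\overline F(x+s\sigma(x))\le C\overline F(x)(1+s)^{-r}$ for $s\ge0$. Since $r(1-\kappa)>2$, (2.4) yields, for $i=0,1$ and uniformly in $x$,
$$\int_x^\tau(y-x)^i\,|\overline{\mathbb F}_n-\overline F|(y)\,dy\le O_p(1)\{n\overline F(x)\}^{-\kappa}\sigma^{i+1}(x)\overline F(x).$$
Insert these bounds and (2.4) in
$$\hat v_n(x)=2\int_x^\tau(y-x)\overline{\mathbb F}_n(y)\,dy-\Big(\int_x^\tau\overline{\mathbb F}_n(y)\,dy\Big)^2\Big/\,\overline{\mathbb F}_n(x).$$
Using $e\le C\sigma$, we obtain
$$\|\hat v_n/v-1\|_0^{b^+}=O_p(m^{-\kappa}).\tag{5.2}$$

Let $T^\pm=\log\{v(0)/v(b^\pm)\}$, which tend to infinity. By (3.1), $T^+-T^-=O(1)$ and $T^+=O(\log n)$. By (5.2), $\hat T_n=T^-+O_p(1)$.

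Brownian scaling shows that $\|\mathbb Z'/v^{1/2}\|_0^{b^\pm}$ is distributed as $G(T^\pm)$, where
$$G(T)=\sup_{1\le s\le\exp T}|\mathbb B(s)|/s^{1/2}.$$
The theorem of Darling and Erdős (1956), in its Brownian form, states that
$$P\{\alpha(T)G(T)-\beta(T)\le z\}\to\exp\{-2\exp(-z)\}\qquad(T\to\infty).$$
By (5.1) and (5.2), replacing $\mathbb Z'/v^{1/2}$ by $\mathbb Z_n'/\hat v_n^{1/2}$ changes the normalized suprema by $O_p(m^{-\kappa}\log\log n)=o_p(1)$. Replacing $T^\pm$ by $\hat T_n$ in $\alpha$ and $\beta$ also changes them by $o_p(1)$. With probability tending to one, the supremum over $[0,\hat b_n]$ lies between these two suprema, and the theorem follows. ∎

The band of Hall and Wellner has half-width proportional to $n^{1/2}/N_n(x)$. At their suggested endpoint, where $N_n(x)\approx n^{1/2}$, this does not tend to zero. For exponential data the half-width in Theorem 5.1 is of order $n^{-1/4}(\log\log n)^{1/2}$ there. The price is a factor of order $(\log\log n)^{1/2}$ at fixed ages.

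## 6. Further problems

Three questions are not settled here. The necessity in Theorem 2.1 concerns the whole half line, and we have no exact criterion for strong consistency on a prescribed interval $[0,b_n]$. The converse in Theorem 2.2 does not cover irregular weights, other than $v^{-1/2}$, for which $we\overline F^{1/2}$ is unbounded. Finally, censored data are not treated.
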